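# How Long Can a Procurement Budget Last When Providers Look Ahead?

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge service buys K models per slot from N providers, without interruption, under a hard budget B. Costs lie in [0,1] and are redrawn in every slot. Since payments determine the stopping time, a bid also changes how many auctions remain. We ask how long such a service can last if it must be exactly truthful and individually rational over the whole run. For K = 1, independent atomless costs and large B, competition can lengthen the trivial lifetime B only by a factor depending on N, however cheap the providers are. The largest factor is N if the guarantees hold on every run. It is Θ(3^N) if they hold in expectation over the mechanism's coins. For N ≥ 3, it is 1 + (N−1)⌊e(N−1)!⌋ if they hold in expectation under all IID cost laws. For every K < N and every common regular cost law, we also find the optimal lifetime under the first standard up to O(√B). A uniform-price auction with recursively defined deadlines attains it. For K = 1, uniform costs and many providers, it is two thirds of the lifetime of second-price auctions with sincere bidders.**

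***Index Terms*—Model Procurement, Budget, Stopping Time, Dynamic Mechanism Design.**

## I. Introduction

Zhang et al. [1] study an edge AI service that buys pre-trained models through repeated auctions. Their formulation combines three features. Providers draw fresh costs in every slot. Exactly K models must be hosted in each slot, by their constraint (2a). The service ends when cumulative payments exhaust the budget, by their constraint (2d).

Their definition of truthfulness scores one slot at a time. A returning provider, however, cares about the whole run. Even in a repeated second-price auction, the loser who sets the price can gain by bidding slightly lower. This saves the buyer money, which funds later slots that the loser may win. We therefore ask: *what is the largest stopping time that is compatible with truthfulness over the whole run?* Three difficulties arise.

**Bids Move the Horizon:** Savings are useful only if they prolong the service. Prolonging it rewards the providers whose bids produced the savings.

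**No Slot Can Be Skipped:** When one provider declines, another must serve. The money for this must have been set aside beforehand.

**Expectation Has Several Meanings:** Guarantees can hold on every run, on average over coins, or on average over coins and costs. These standards turn out to give very different answers.

Existing work treats offline procurement, sellers who appear once, or horizons that do not depend on payments (see Section VI). To our knowledge, the optimal lifetime has not been determined before. We make three contributions.

First, for guarantees on every run and a common regular cost law, we determine the optimal lifetime up to O(√B) and give a deterministic mechanism that attains it (Theorem 1). With K more providers, the mechanism needs no knowledge of the law (Corollary 1).

Second, for K = 1 and atomless laws, we show that averaging over coins raises the largest possible gain from competition from N to Θ(3^N) (Theorems 1 and 2).

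Third, in the same setting with N ≥ 3, we determine that gain exactly when the guarantees are also averaged over IID costs (Theorem 3). It is asymptotic to e·N!. This standard is the whole-run version of the one in [1].

## II. Model and Problem Formulation

### A. System Modeling

**Providers:** There are N providers, and 1 ≤ K < N. Provider i privately learns its cost $c_{i,t}\in[0,1]$ in slot t. Its sequence of costs is its *row* of the cost array. We write $n=N-K$ and $b=B/K\ge1$, and abbreviate $A\setminus\{i\}$ to $A-i$. Constants in $O(\cdot)$ depend only on N.

**Mechanisms:** In each slot, all providers simultaneously bid in [0,1]. Using the bids so far and its coins, the mechanism either stops permanently or selects exactly K providers. Its *lifetime* τ is the number of served slots. We require τ ≤ T for a finite T that the designer chooses freely. Payments are nonnegative, may be made at any time, and total at most B on every run. All maps are measurable.

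**Utilities:** A provider's utility is its total payment minus its costs in the slots where it is selected. A strategy may use the provider's costs so far, and all earlier bids and selections.

**Cost Laws:** Under a *profile* $F=(F_1,\dots,F_N)$ of laws on [0,1], all costs are independent and $c_{i,t}\sim F_i$. A single law F is *regular* if it has a positive continuous density f on an interval $[\underline c,\bar c]$ that carries all its mass, and $\phi(z)=z+F(z)/f(z)$ is nondecreasing there.

**Definition 1 (Three Standards)** *Suppose the other providers bid their costs. Truthfulness means that bidding one's costs maximizes one's utility over all strategies. Individual rationality means that this utility is nonnegative. A mechanism belongs to*

- $\mathsf U$ *if both hold for every cost array and every outcome of the coins;*
- $\mathsf R$ *if both hold for every cost array, in expectation over the coins;*
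- $\mathsf I$ *if both hold for every profile, in expectation over coins and costs.*

Averaging gives $\mathsf U\subseteq\mathsf R\subseteq\mathsf I$.

### B. Problem Formulation and Algorithmic Challenges

**Lifetime Maximization:** Let $\mathrm{OPT}_{\mathsf X}(F,B)$ be the supremum of $\mathbb E\tau$ over class $\mathsf X$ when bids are truthful and follow F. The mechanism may be tailored to F. Paying 1 for every model gives ⌊b⌋ slots. For K = 1, the *stretch* is the most that competition can add:

$$\sigma_{\mathsf X}=\limsup_{B\to\infty}\ \sup_{F\text{ atomless}}\ \mathrm{OPT}_{\mathsf X}(F,B)/B .$$

Some restriction on atoms is necessary. If all costs are exactly zero, offering price zero until the first refusal lasts for any T.

**Algorithmic Challenges:** Lemma 1 below shows that, in class $\mathsf R$, a provider's terms in a slot cannot depend on its own past bids. The buyer must therefore be able to honor those terms even after that provider has always bid 1. In class $\mathsf I$, only the sum of the terms over time is fixed (Lemma 2), so the buyer may reschedule them.

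## III. Online Algorithm Design

Each algorithm has a price parameter $r\in(0,1]$. A bid is *low* if it is at most r, and *high* otherwise.

### A. Class U via Recursive Deadlines

Providers 1,…,n are *competitors*, and the other K are *standbys*. For $A\subseteq[n]$, consider the following auction among A in slot t. The winners $W_t(A)$ are the K lowest low bidders, or all low bidders if there are fewer, with ties broken by index. The price $p_t(A)$ is the smaller of r and the (K+1)-th lowest bid in A, and is r if $|A|\le K$. The normalized saving is

$$v_t(A)=|W_t(A)|\,(1-p_t(A))/K\in[0,1].$$

It is nondecreasing in A. Set $d(\emptyset)=0$ and define

$$\ell(A)=b+\sum_{t\le d(A)}v_t(A),\qquad d(A)=\min_{i\in A}\ell(A-i).\tag{1}$$

Thus savings are counted only while the service could survive the loss of any one member of A.

> **Algorithm 1: Recursive Deadlines**
>
> In each slot $t\le\ell([n])$:
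> 1. Select every $i\in W_t([n])$ with $t\le\ell([n]-i)$, and pay it $p_t([n])$.
> 2. Fill the remaining places with standbys in index order, and pay each of them 1.

### B. Class R via Random Survival

Let K = 1. For integers $k,l\ge0$, put

$$w_k=\frac{3^k+1}{2},\qquad X(k,l)=\frac12\int_{-1}^1(2+v)^kv^l\,dv .$$

Pairing v with −v shows that $X\ge0$. Integrating the derivative of $(2+v)^kv^l$ gives

$$kX(k-1,l)+lX(k,l-1)+\mathbb 1[l\text{ even}]=w_k,\tag{2}$$

where terms with a zero coefficient are omitted.

> **Algorithm 2: Random Survival**
>
> Set $T=\lfloor B/(r+1/w_n)\rfloor$ and $G_0=[n]$. Pay provider N a retainer $T/w_n$. In each slot $t\le T$:
> 1. Let $C_t$ be the set of low bidders in [n]. Put $G_t=G_{t-1}\cap C_t$, $k=|G_t|$ and $l=|C_t\setminus G_t|$.
> 2. Continue with probability $w_k/w_{|G_{t-1}|}$, and otherwise stop.
> 3. Select one provider. Each member of $G_t$ has probability $X(k-1,l)/w_k$, each member of $C_t\setminus G_t$ has probability $X(k,l-1)/w_k$, and provider N has probability $\mathbb 1[l\text{ even}]/w_k$.
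> 4. Pay r to the selected provider unless it is N.

### C. Class I via Rescheduled Offers

Let K = 1 and N ≥ 3. Define $a_0=N-1$ and $a_g=N-1+g\,a_{g-1}$. For an integer μ ≥ 1, put $J=\lceil\sqrt\mu\rceil$ and $H=2N\mu a_{N-1}$.

Each provider holds a counter. An *offer* lowers its counter by one. If its current bid is low, it *accepts*: it is selected and paid r. To *poll* a list is to make offers, in order, to the members with positive counters until one accepts. To *draft* a provider is to select it without further payment. Sets are listed in index order.

The idea is that expensive providers refuse many offers within one slot, whereas cheap providers accept theirs in separate slots.

> **Algorithm 3: Rescheduled Offers**
>
> Pay every provider a retainer $\mu+2NH/J$.
> 1. For J slots, select provider 1 at price 1. Let G be the set of providers whose J bids were all low, and let S be the rest. Set i's counter to $D_i=\mu\,a_{|G-i|}$.
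> 2. For each $i\in G$ in turn, run a block of slots until i's counter is zero or the block has H slots.
>    - If i bids low, poll S followed by i.
>    - If i bids high, draft provider i+1 (mod N). If also every member of S with a positive counter bids high, record a refused offer to i.
>
>    Let $h_i$ be the length of the block, and $\beta_i$ the number of i's high bids in it.
> 3. For one audit slot, select provider 1 at price 1. For $i\in G$, put $Z_i=\beta_i+(H-h_i)\,\mathbb 1[i\text{ bids high in this slot}]$.
> 4. For $j=1,\dots,N$, put $Q_j=\mu+2\sum_{i\in G-j}Z_i$. Until j has been drafted $Q_j$ times in total, repeat this slot: poll the other providers, and draft j if none accepts.

## IV. Theoretical Analysis

### A. Lifetime Analysis

Section IV-B shows, independently of this subsection, that the three algorithms lie in their classes. We use the envelope lemma of [2] in this form: if bounded functions V and x on [0,1] satisfy

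$$V(y)\ge V(y')-x(y')(y-y')\quad\text{for all }y,y',\tag{3}$$

then x is nonincreasing and $V(y)-V(z)=\int_y^zx$.

**Lemma 1** *Take a mechanism in $\mathsf R$, a provider, and fixed rows for the others. For the provider's row c, let u(c) be its truthful expected utility and $x_t(c_{\le t})$ its probability of selection in slot t. Then $\xi_t(z)=x_t(1,\dots,1,z)$ is nonincreasing, and*

$$u(c)=u(\mathbf 1)+\sum_t\int_{c_t}^1\xi_t .$$

*Moreover, $x_t(c_{<t},\cdot)$ is nonincreasing and equals $\xi_t$ at every continuity point of $\xi_t$ in (0,1).*

*Proof.* Misreporting only slot t gives (3) in coordinate t, with $x=x_t(c_{<t},\cdot)$. Raise the coordinates of c to 1 in the order t = 1, 2, …. At step t the earlier coordinates are 1, and the later ones do not affect $x_t$. This proves the formula. Hence $x_t(c_{<t},\cdot)$ and $\xi_t$ are nonincreasing functions with equal integrals over every interval, which gives the last claim. □

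Given a regular law, let $K\pi_m$ be the expected sum of the K smallest entries in a list of m independent copies of $\phi(c)$ and K copies of 1. Define

$$\Lambda_0=1,\qquad \Lambda_m=1+(1-\pi_m)\Lambda_{m-1}.\tag{4}$$

**Theorem 1** *(i) For every atomless profile, $\mathrm{OPT}_{\mathsf U}\le(n+1)b+N$. For K = 1, $\sigma_{\mathsf U}=N$.*

*(ii) If all providers share a regular law, then*

$$\mathrm{OPT}_{\mathsf U}=\Lambda_{N-K}\,b\pm O(\sqrt b).$$

*Algorithm 1 with $r=\max\{z\in[\underline c,\bar c]:\phi(z)\le1\}$ attains this value.*

*Proof.* **Step I: Thresholds.** For the upper bounds, fix the coins. In Lemma 1, each $\xi_t$ is then a 0–1 step function. Its threshold $\theta_{i,t}=\int_0^1\xi_t$ depends only on the other rows up to slot t. The selection indicator $x_{i,t}$ is 1 when $c_{i,t}<\theta_{i,t}$ and 0 when $c_{i,t}>\theta_{i,t}$. Since $u(\mathbf 1)\ge0$, provider i is paid at least $\sum_t\theta_{i,t}x_{i,t}$.

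**Step II: Deadlines.** Almost surely all costs are positive. Let $c^A$ be the array whose rows outside A are replaced by ones, and let $\tau_A$ be its lifetime. Put $\Delta_A=1+\max_{i\in A}\tau_{A-i}$ and $\Delta_\emptyset=0$.

Suppose $i\in A$ is selected in slot t of $c^A$. Then $\theta_{i,t}>0$, so i would also be selected after bidding $(1,\dots,1,0)$. That run agrees with $c^{A-i}$ before slot t. Therefore $t\le\tau_{A-i}+1\le\Delta_A$.

On $c^A$, let $s_t=K^{-1}\sum_i\theta_{i,t}x_{i,t}$ for $t\le\tau_A$, and $s_t=1$ afterwards. A selected provider outside A has threshold 1, so $s_t=1$ for $t>\Delta_A$. The budget gives $\sum_{t\le\tau_A}s_t\le b$. Hence

$$\tau_A\le b+\sum_{t\le\Delta_A}(1-s_t).\tag{5}$$

By induction, $\tau_A\le(|A|+1)b+|A|$ and $\Delta_A\le N(b+1)$. If $|A|>n$, every served slot uses a member of A, so $\tau_A\le\Delta_A$. Thus

$$\tau_{[N]}\le K+\max_{|A|=n}\tau_A,\tag{6}$$

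which proves the upper bound in (i).

**Step III: Spending per Slot.** Now assume a common regular law, and let $|A|=m$. We have $\theta F(\theta)\ge\mathbb E[\phi(c)\mathbb 1[c<\theta]]$, with equality for θ in the support. For $i\in A$, the cost $c_{i,t}$ is independent of $\theta_{i,t}$ and the past. Conditionally on the costs before slot t,

$$K\,\mathbb E s_t\ \ge\ \mathbb E\Big[\sum_{i\in A}\phi(c_{i,t})x_{i,t}+K-\sum_{i\in A}x_{i,t}\Big]\ \ge\ K\pi_m .$$

Let M be the largest absolute partial sum of the martingale differences $s_t-\mathbb E[s_t\mid\text{past}]$, over all A and all times up to N(b+1). Doob's inequality gives $\mathbb EM=O(\sqrt b)$. By (5), $\tau_A\le b+(1-\pi_m)\Delta_A+M$. Induction yields $\tau_A\le\Lambda_mb+m(1+M)$, and (6) gives the upper bound in (ii).

**Step IV: Attainment.** With the stated r, each winner of the auction among A is paid its threshold, which lies in the support. The winners have the smallest values of φ among those not exceeding 1. Both inequalities in Step III are therefore equalities for this auction, so $\mathbb Ev_t(A)=1-\pi_m$.

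The $v_t(A)$ are IID over t, and $d(A)\le Nb$. Define M′ for them as M was defined above. By (1),

$$\ell(A)\ge b+(1-\pi_m)(d(A)-1)-M'.$$

Hence $\ell([n])\ge\Lambda_nb-n(1+M')$, proving (ii).

For K = 1 and laws supported on [0,r], we have $v_t(A)\ge1-r$ whenever $A\neq\emptyset$. Then $\ell([n])\ge b\sum_{k=0}^n(1-r)^k-n$. Letting r → 0 completes (i). □

**Corollary 1** *With N+K providers and r = 1, Algorithm 1 has expected lifetime at least $\Lambda_{N-K}b-O(\sqrt b)$ for every common regular law.*

*Proof.* For $|A|\le K$ we have $\ell(A)=b$. For $|A|=m+K$ with m ≥ 1, the quantity $K(1-\mathbb Ev_t(A))$ is the expected sum of the K smallest of m+K copies of $\phi(c)$. This sum is concave and nondecreasing in its entries, and $\mathbb E\phi(c)=\bar c\le1$. By Jensen's inequality its expectation is at most $K\pi_m$. Now repeat Step IV. □

Under $\mathsf R$, the buyer need only survive with enough probability to honor its promises. The limit now comes from a parity obstruction.

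**Theorem 2** *Let K = 1. Every atomless profile has $\mathrm{OPT}_{\mathsf R}\le3^N(B+1)$. Moreover,*

$$(3^{N-1}+1)/2\le\sigma_{\mathsf R}\le3^N .$$

*Proof.* **Step I: Random Masks.** Draw c from the profile. Independently, draw IID uniform subsets $Y_1,Y_2,\dots$ of [N]. For $G\subseteq[N]$, *experiment G* replaces $c_{i,t}$ by 1 whenever $i\notin G\cup Y_t$. Let $\alpha_t(G)=\Pr(\tau\ge t-1)$ in that experiment.

For $C\supseteq G$, let $x_{i,t}(G,C)$ be the probability that i is selected in slot t, given $G\cup Y_t=C$. Define

$$y_t(G,C)=\alpha_t(G)-\sum_{i\in C}x_{i,t}(G,C).$$

The event $\tau\ge t-1$ is independent of $Y_t$. So $y_t(G,C)$ is the conditional probability that slot t is reached and the mechanism either stops there or selects a provider outside C.

Such a provider has cost 1. Individual rationality and the budget bound the expected number of these selections by B, and the mechanism stops at most once. Each C has probability $2^{|G|-N}$, so

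$$\sum_{t\le T}\sum_{C\supseteq G}y_t(G,C)\le2^{N-|G|}(B+1).\tag{7}$$

**Step II: Cancellation.** Let $i\in G\subseteq C$. Given C, experiments G and G−i differ up to slot t only in i's past costs. Its current cost is atomless and independent of the other rows. By Lemma 1, $x_{i,t}(G,C)=x_{i,t}(G-i,C)$. For each C, the x-terms therefore cancel in an alternating sum over G. Möbius inversion gives

$$\alpha_t([N])=\sum_{G\subseteq C\subseteq[N]}(-1)^{|C\setminus G|}\alpha_t(G)=\sum_{G\subseteq C\subseteq[N]}(-1)^{|C\setminus G|}y_t(G,C).$$

Sum over t and apply (7):

$$\mathbb E\tau\le(B+1)\sum_G2^{N-|G|}=3^N(B+1).$$

**Step III: Attainment.** On laws supported on [0,r], Algorithm 2 serves all T slots. Let r → 0. □

For class $\mathsf I$, Lemma 1 is replaced by a conservation law.

**Lemma 2** *Take a mechanism in $\mathsf I$, a provider i, and fixed laws for the others. When i's cost is always 1, let L be the expected lifetime and q the expected number of selections of i. Under every atomless $F_i$, provider i is selected at most L+1 times and paid at least q, in expectation.*

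*Proof.* Define u and $x_t$ as in Lemma 1, now also averaged over the other rows. Fix a history $h\in[0,1]^{t-1}$ and values y, y′, z. Give i the law $(1-\eta)\delta_z+\eta\nu$, where ν is uniform on $\{h_1,\dots,h_{t-1},y\}$.

Consider the strategy that bids y′ in slot t when its costs so far are (h,y), and is otherwise truthful. That event has positive probability, so the strategy cannot gain conditionally on it. Let η → 0. Since T is finite and utilities are bounded, we obtain (3) for $V(y)=u(h,y,z,\dots,z)$ and $x=x_t(h,\cdot)$. Telescoping over t gives, for every row c and every z,

$$u(c)-u(z,\dots,z)=\sum_t\int_{c_t}^zx_t(c_{<t},s)\,ds.\tag{8}$$

Thus the nonincreasing function $\sum_tx_t(c_{<t},\cdot)$ has the primitive $-u(z,\dots,z)$, whatever c is. It therefore equals

$$\Xi(z)=\sum_tx_t(1,\dots,1,z)$$

at every continuity point of Ξ in (0,1).

Selection in slot t requires $\tau\ge t-1$, so $q=\Xi(1)\le\Xi\le L+1$. Under an atomless $F_i$, the cost $c_t$ is independent of $c_{<t}$. Hence i's expected number of selections is $\int\Xi\,dF_i\le L+1$, and its expected cost is $\int z\,\Xi(z)\,dF_i$.

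By (8) with z = 1, its expected utility is $u(\mathbf 1)+\int_0^1F_i(s)\Xi(s)\,ds$, where $u(\mathbf 1)\ge0$. Its expected payment is therefore at least $q\big(\int z\,dF_i+\int_0^1F_i\big)=q$. □

**Theorem 3** *Let K = 1 and $\kappa_N=1+(N-1)\lfloor e(N-1)!\rfloor$. Every atomless profile has $\mathrm{OPT}_{\mathsf I}\le\kappa_NB+O(1)$. For N ≥ 3, $\sigma_{\mathsf I}=\kappa_N$.*

*Proof.* **Step I: A Linear Program.** Use the arrays $c^A$ from Theorem 1. Let $L_g$ be the expected lifetime, averaged over $|A|=g$. Let $z_g$ be the expected number of selections of i, averaged over $|A|=g$ and $i\notin A$.

A provider outside A is paid at least its number of selections, in expectation. For $i\in A$, Lemma 2 compares $c^A$ with $c^{A-i}$. Averaging gives, for $0\le g\le N$,

$$(N-g)z_g+g\,z_{g-1}\le B,\qquad L_g\le(N-g)z_g+g(L_{g-1}+1),\tag{9}$$

where terms with a zero coefficient are omitted. Unrolling the second inequality,

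$$L_N\le N!\sum_{g<N}\frac{N-g}{g!}z_g+O(1).$$

**Step II: A Dual Solution.** Put $\lambda_N=0$ and $\lambda_g=1/g!-(g+1)\lambda_{g+1}/(N-g)$. Downward induction gives $0\le\lambda_g\le1/g!$. Identically in z,

$$\sum_{g<N}\frac{N-g}{g!}z_g=\sum_{g<N}\lambda_g\big[(N-g)z_g+g\,z_{g-1}\big].$$

Every bracket is at most B, and all of them equal B at $z_g\equiv B/N$. That point therefore maximizes the left side. Write $s=\sum_{g<N}(N-1)!/g!=\lfloor e(N-1)!\rfloor$. Then

$$L_N\le B\sum_{g<N}\frac{(N-1)!\,(N-g)}{g!}+O(1)=B\,(Ns-(s-1))+O(1)=\kappa_NB+O(1).$$

**Step III: Attainment.** The recurrence for $a_g$ gives $a_{N-1}=(N-1)s=\kappa_N-1$. On laws supported on [0,r], each provider in Algorithm 3 accepts $\mu a_{N-1}$ offers and is drafted μ times. Thus $\tau\ge N\mu\kappa_N$. Choosing the largest μ that Theorem 6 permits gives

$$\tau\ge\frac{\kappa_NB}{1+r\,a_{N-1}}-O(\sqrt B).$$

Let r → 0. □

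### B. Economic Guarantees Analysis

**Theorem 4** *Algorithm 1 runs online, respects the budget, and belongs to $\mathsf U$.*

*Proof.* We first show that $\ell(A-i)\le\ell(A)$, by induction on |A|. The induction hypothesis gives $\ell(A-i)\ge d(A-i)$. For $j\in A-i$, it also gives $\ell(A-j)\ge\ell(A-i-j)\ge d(A-i)$. So $d(A)\ge d(A-i)$, and the claim follows from $v_t(A)\ge v_t(A-i)\ge0$. In particular $d(A)\le\ell(A)$.

By a second induction, earlier bids decide whether $t\le\ell(A)$. If $t\le d(A)$, the answer is yes. Otherwise the sum in (1) is already complete.

Until slot $d([n])$ every winner is selected, so slot t costs $K(1-v_t([n]))$. Later slots cost at most K each. The total is at most $K\ell([n])-K\sum_{t\le d([n])}v_t([n])=B$.

Competitor i's deadline $\ell([n]-i)$ does not depend on its bids, and every slot up to it is served. In each such slot, i faces a critical price set by the others' current bids. Truthful bidding is therefore optimal and never loses money. A standby's bids are ignored, and it is paid 1 per selection. □

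**Theorem 5** *Algorithm 2 respects the budget and belongs to $\mathsf R$.*

*Proof.* By (2), the selection probabilities sum to one. Payments total at most $T(r+1/w_n)\le B$.

Fix a cost array and any strategy of one provider. Put $\Gamma_t=\mathbb 1[\tau\ge t]/w_{|G_t|}$. Line 2 makes Γ a martingale, so $\mathbb E\Gamma_t=1/w_n$.

Given the history and the current bids, a low bidder $i\le n$ is selected with probability $\Gamma_{t-1}X_{i,t}$, where

$$X_{i,t}=X\big(|G_t-i|,\,|(C_t\setminus G_t)-i|\big).$$

This number depends only on the other rows. Hence i's expected utility is at most $\sum_tX_{i,t}(r-c_{i,t})^+/w_n$, with equality under truthful bidding.

Provider N's bids are ignored. It is selected with probability at most $1/w_n$ per slot, so its retainer covers its expected cost. □

**Theorem 6** *For N ≥ 3, Algorithm 3 pays at most $N\mu(1+r\,a_{N-1})+O(\sqrt\mu)$ on every run. If B covers this amount, it belongs to $\mathsf I$.*

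*Proof.* The counters initially total at most H/2. Payments are therefore at most $N\mu+2N^2H/J+J+1+rH/2$, which gives the stated bound. The run has bounded length, because $Z_i\le H$ and every slot of Stage 4 uses an offer or a draft.

**Step I: Exact Counts.** We claim that, on every bid array, each j is drafted exactly $Q_j$ times and receives exactly $D_j$ offers. Put $\beta=\sum_{i\in G}\beta_i$ and $g=|G|$.

Stage 2 drafts j at most $\sum_{i\in G-j}\beta_i$ times. Since $Z_i\ge\beta_i$, Stage 4 drafts j at least $\mu+\sum_{i\in G-j}\beta_i$ times, and the total is exactly $Q_j$.

Each $i\in G$ accepts at least $D_i-\beta_i$ offers in its block. If its counter reaches zero, this holds because every refusal is a high bid. Otherwise the block has H slots. Each slot in which i bids low uses an offer, so $\beta_i\ge H/2\ge D_i$ and the bound is trivial. In either case i's counter is at most $\beta_i$ after Stage 2.

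Each of these acceptances also lowers every positive counter in S. After Stage 2, a counter in S is thus at most

$$\mu a_g-g\mu a_{g-1}+\beta=(N-1)\mu+\beta .$$

In Stage 4, every draft of a provider $j\ne k$ lowers k's counter if it is positive. The number of these drafts is at least

$$\sum_{j\ne k}\Big(\mu+\sum_{i\in G-j}\beta_i\Big)\ge(N-1)\mu+\beta,$$

because N ≥ 3 provides some $j\notin\{i,k\}$ for every i. All counters therefore reach zero.

**Step II: Incentives.** Fix a profile and any strategy of j. In every stage, whether j receives an offer or is drafted is decided by earlier slots and the others' current bids. The recorded refusal in Stage 2 ensures this within j's own block. Both events are thus independent of $c_{j,t}$.

The J+1 slots at price 1 give j a nonnegative expected utility that does not depend on its strategy. Apart from these slots and the retainer, its expected utility is at most

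$$\mathbb E[D_j]\;\mathbb E(r-c_{j,1})^+-\mathbb E[Q_j]\;\mathbb Ec_{j,1},$$

with equality under truthful bidding.

The count $D_j$ depends only on the others' bids in Stage 1. For $i\ne j$, let $\rho_i=\Pr(c_{i,1}>r)$, and condition on a Stage 1 history with $i\in G$. Wald's identity gives $\mathbb E\beta_i=\rho_i\mathbb Eh_i$. The audit bid of i is independent of $h_i$, so $\mathbb EZ_i=\rho_iH$. Consequently,

$$\mathbb EQ_j=\mu+2H\sum_{i\ne j}\rho_i(1-\rho_i)^J\le\mu+2NH/J .$$

This expectation does not depend on j's strategy, which proves truthfulness. The retainer covers it, which proves individual rationality. □

## V. Numerical Study

This section evaluates the formulas for K = 1 and B → ∞. It reports no experiments.

**Stretch:** Table I lists Theorems 1–3, also using $\sigma_{\mathsf R}\le\sigma_{\mathsf I}$.

TABLE I: Largest gain from competition

| N | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
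| $\sigma_{\mathsf U}$ | 3 | 4 | 5 | 6 |
| $\sigma_{\mathsf R}$ | 5–11 | 14–49 | 41–243 | 122–729 |
| $\sigma_{\mathsf I}$ | 11 | 49 | 261 | 1631 |

**Uniform Costs:** On [0,1] we have $\phi(z)=2z$ and $\pi_m=(2-2^{-m})/(m+1)$. Multiplying (4) by m(m+1) and summing gives

$$\Lambda_m=\frac{m+2}{3}+\frac1{m(m+1)}\sum_{j=1}^mj2^{-j}\Lambda_{j-1}.$$

The sum is bounded by an absolute constant, since $\Lambda_{j-1}\le j$. Hence $\Lambda_{N-1}-(N+1)/3\to0$ as N grows. Second-price auctions with sincere bidders cost 2/(N+1) per slot on average, and so last (N+1)/2 slots per unit of budget. The ratio tends to 2/3. Adding providers does not remove the loss.

**The Range in [1]:** Take six providers with costs uniform on [5,15], rescaled to [1/3,1]. Then $\Lambda_5\approx1.717$, against $21/11\approx1.909$ for sincere second-price bidding. Every mechanism in $\mathsf U$ gives up at least 10% of that lifetime.

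## VI. Related Work

**Budget-Feasible Procurement:** Singer [3] introduced the area, and Chan and Chen [4] treated multi-unit sellers. The closest offline work is by Neogi et al. [5], whose sellers have multidimensional costs. They show that a monopolist prevents approximation of the optimum, and obtain constant factors against a benchmark that discounts the largest seller. Our limits persist with many equally cheap sellers. In online budget-feasible auctions such as [6], each seller appears once.

**Bandit Auctions:** The mechanisms in [1], [7] combine quality learning with critical payments under a budget. Chen et al. [8] study exact and approximate incentives in repeated contextual procurement, measured by welfare regret over a given horizon. These works do not characterize the stopping time achievable under whole-run truthfulness with redrawn costs.

**Long-Lived Agents:** Aleksandrov and Walsh [9] show that strategy-proof, non-wasteful online fair division is memoryless. Lemma 1 is the analogue with payments, and we regard it as a standard consequence of [2]. Impossibility results for welfare with online supply appear in [10], [11]. Patient bidders and participation constraints are studied in [12]–[14], where payments do not determine the horizon.

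**Borrowed Ideas:** Virtual costs come from [2]. Setting a bidder's terms from the others' histories appears in [15], and quotas that link decisions appear in [16]. Corollary 1 adapts the theorem of Bulow and Klemperer [17], following the comparison argument of Kirkegaard [18].

## VII. Discussions

### A. Quality Learning

If the table of inference losses is independent of costs and bids, it can be counted among the mechanism's coins. Our upper bounds then cover mechanisms that learn model quality from feedback. Our algorithms treat the models as interchangeable.

### B. Limitations

The results concern exact truthfulness and mechanisms whose only messages are cost bids. In particular, Theorem 3 does not cover mechanisms that ask providers to report their laws. Our constructions approach the stretch bounds as costs become small relative to the cap. Algorithm 1 maintains $2^{N-K}$ sums, which suits small markets.

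Three cases remain open: the constant in Theorem 2, where our bounds differ by a factor below six; the value of $\sigma_{\mathsf I}$ for N = 2; and the analogue of (4) for unequal laws.

## VIII. Conclusion

When the budget sets the horizon, exact truthfulness limits how much of the savings from competition can be turned into further service. With one purchase per slot and atomless costs, the limit is linear, exponential or factorial in the number of providers, depending on what the guarantees average over. Under the strongest standard and a common regular law, recursive deadlines attain the optimal lifetime up to lower-order terms.
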